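# The Limits of Re-solving in Online Stochastic Optimization with Non-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider online stochastic optimization with $m$ budget constraints over $T$ periods, where requests are independent and their distribution changes over time. Jiang, Li and Zhang (2020) obtain regret $O(m\sqrt T)$ with a single fluid solve and ask how re-solving behaves in this setting. We show that the principle behind re-solving fails. Say that a policy *respects unanimity* if it takes an action whenever that action is uniquely optimal under every possible forecast of the remaining requests. We construct an online linear program with known distributions and $O(\log T)$ resources on which every such policy has linear regret, although regret $1/8$ is attainable. This number of resources is smallest possible up to a factor $\log\log T$: averaging the values of re-solved scenarios always gives regret $\tilde O(T^{1-1/(4m+2)})+O(W_T)$, where $W_T$ is the Wasserstein error of the prior estimate. The classical fluid heuristic fails already with one resource, and its worst-case regret with $K$ equally spaced solves is $\Theta(\sqrt{KT})$. Softening the budgets, which gives up unanimity, restores the optimal order $O(\sqrt T+W_T)$.

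## 1. Introduction

In this paper, we study re-solving policies for online stochastic optimization with budget constraints. In each period a random request arrives. The decision maker observes it and chooses an action, which earns a reward and consumes the budgets. A re-solving policy replaces the future by a forecast, solves the resulting deterministic problem with the remaining budgets, and carries out the first decision. It may repeat this for many forecasts and combine the answers. This approach is standard in revenue management and model predictive control, and it yields many of the best guarantees known for stationary arrivals.

Jiang, Li and Zhang (2020) allow the distribution to change arbitrarily over time. Their algorithm solves one fluid problem and then takes gradient steps. Its regret is $O(\sqrt T+W_T)$, where $W_T$ measures the error of the prior estimate. In their experiments re-solving improves the algorithm, and they leave its behavior under non-stationarity as an open problem (Section 7.2 of their paper).

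One might expect re-solving to be at least harmless. The law of large numbers still applies, and a single solve is already within $O(\sqrt T)$ of optimal. We show that this expectation is false, however the forecasts are chosen and combined, and we determine when re-solving can be trusted.

### 1.1 Main Results and Contributions

Our main result (Section 3) is an impossibility theorem. It assumes only that the policy follows the re-solved problems when all of them agree. With $O(\log T)$ resources, this requirement forces linear regret on an instance whose optimal regret is at most $1/8$. Non-stationarity is essential, since for identical distributions the same requirement is compatible with regret $O(m\sqrt T)$.

Section 4 shows that the number of resources cannot be reduced by much. The rule that averages the values of re-solved scenarios has sublinear regret whenever $m=o(\log T/\log\log T)$, and it is robust to Wasserstein errors. The guarantee needs no nondegeneracy, smoothness or lower bound on arrival probabilities. This rule does not attain the optimal rate, however, even with two resources.

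Section 5 treats fluid re-solving and rules that vote over scenarios. These can have linear regret with one resource. We introduce a measure of non-stationarity, the *turnover*, which gives a tight worst-case bound for fluid re-solving. Section 6 gives a repair.

| Policy | Regret under non-stationarity |
|---|---|
| Any policy respecting unanimity | $\Omega(T)$ with $m=O(\log T)$ |
| Averaging scenario values | $\tilde O(T^{1-1/(4m+2)})+O(W_T)$, and $\Omega(T^{3/4})$ with $m=2$ |
| Sampling, voting or averaging scenario actions | $\Omega(T)$ with $m=1$ |
| Fluid re-solving at $K$ equally spaced times | $\Theta(\sqrt{KT})$ |
| Re-solving with soft budgets | $O(\sqrt T+W_T)$ |

### 1.2 Other Related Literature

For stationary arrivals, re-solving gives bounded regret in many models (Jasin and Kumar 2012, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Bounded or polylogarithmic regret is also known for non-stationary arrivals under regularity conditions (Vera and Banerjee 2021, Jiang et al. 2020, Feng et al. 2026, Li and Zhang 2026, Xu et al. 2026). Our results concern what happens without such conditions.

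On the negative side, Cooper (2002) gives a small example in which re-solving lowers revenue. Bumpensanti and Wang (2020) show that frequent re-solving can have regret of order $\sqrt T$. Chen (2026) finds that fewer solves can earn more in a model with an endogenous state. Two qualitative ideas behind our examples are old: scenario solutions ignore the value of flexibility (Wallace 2000), and early corrections of random errors can be wasteful (Bather and Chernoff 1967). We know of no earlier linear lower bound for all re-solving rules with independent arrivals and large budgets.

Value averaging is related to the randomized linear program of Talluri and van Ryzin (1999). Mercier and Van Hentenryck (2007), Sinclair et al. (2023) and Besbes et al. (2025) bound its regret by a sum of one-period gaps. We use the same decomposition. Our contribution is to bound the sum for arbitrary independent arrivals, by a counting argument in the spirit of the eluder dimension (Russo and Van Roy 2013).

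## 2. Problem Formulation

### 2.1 Assumptions and Performance Measure

We use the model of Jiang et al. (2020). In period $t$, the decision maker observes a request $\theta_t\in\Theta$ and chooses $x_t$ from a compact convex set $\mathcal X\ni0$. The reward is $f(x_t;\theta_t)$ and the consumption is $g(x_t;\theta_t)\in\mathbb R^m$. Total consumption may not exceed the budget vector $c$. We write $c_t$ for the budget left at the start of period $t$. We take $\Theta$ finite to avoid questions of measurability; none of our theorems depends on its size.

**Assumption 1.** For every $\theta$ and $i$:

- (a) $f(\cdot;\theta)$ is continuous and concave, $|f|\le1$, and $f(0;\theta)=0$.
- (b) $g_i(\cdot;\theta)$ is continuous and convex, $0\le g_i\le1$, and $g_i(0;\theta)=0$.
- (c) For a constant $q\ge1$, we have $f(x;\theta)\le q\,g_i(x;\theta)$ whenever $g_i(x;\theta)>0$.
- (d) The requests $\theta_t\sim\mathcal P_t$ are independent.

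*Online linear programming* (OLP) is the case in which $\mathcal X=[0,1]$ and $f,g$ are linear in $x$.

The *regret* of a policy is $\mathbb E[R_T^*-R_T]$, where $R_T$ is its total reward and $R_T^*$ is the offline optimum. The policy knows a prior estimate $\hat{\mathcal P}_t$ of each distribution. The error of the estimate is
$$W_T=\sum_{t=1}^T\mathcal W(\mathcal P_t,\hat{\mathcal P}_t),$$
where $\mathcal W$ is the Wasserstein distance for the metric $\rho(\theta,\theta')=\sup_x\|(f,g)(x;\theta)-(f,g)(x;\theta')\|_\infty$. The distributions are *known* if $\hat{\mathcal P}=\mathcal P$.

### 2.2 Forecasts and Unanimity

A *forecast* $Q$ gives, for each remaining period $s$, a distribution $Q_s$ on the support of $\hat{\mathcal P}_s$. The *fluid forecast* is $\hat{\mathcal P}$ itself. A *scenario* $\omega$ is a forecast consisting of point masses. Writing $Q_s u$ for the mean of $u$ under $Q_s$, define
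$$V_t^Q(c)=\max_{x_s(\cdot)}\Big\{\sum_{s\ge t}Q_sf(x_s(\theta);\theta)\ :\ \sum_{s\ge t}Q_sg(x_s(\theta);\theta)\le c\Big\}.$$
The problem re-solved in period $t$ is
$$\max_{x:\ g(x;\theta_t)\le c_t}\ f(x;\theta_t)+V^Q_{t+1}\big(c_t-g(x;\theta_t)\big).\tag{1}$$

**Definition 1.** An action is *unanimous* if it is the unique solution of (1) for every forecast $Q$. A policy *respects unanimity* if it takes the unanimous action whenever one exists.

The definition imposes nothing when two forecasts disagree. The policy may then use the history, randomization and unlimited computation.

We will use the dual form of $V$. Let $\Omega=[0,q]^m$ and
$$h(p;\theta)=\max_{x\in\mathcal X}\{f(x;\theta)-p^\top g(x;\theta)\},\qquad F_t^Q(p)=\sum_{s\ge t}Q_sh(p;\cdot).$$

**Lemma 1.** For $c\ge0$, we have $V_t^Q(c)=\min_{p\in\Omega}\{c^\top p+F_t^Q(p)\}$.

We use this formula to define $V_t^Q$ on all of $\mathbb R^m$. The function is concave, nondecreasing and $q$-Lipschitz in $\ell_1$. The formula also gives $\mathbb E R_T^*\le V_1^{\mathcal P}(c)$.

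### 2.3 Examples

**Action aggregation.** The policy selects forecasts without looking at $\theta_t$ and solves (1) for each. It combines the optimal actions by a rule that makes no further use of $\theta_t$ and returns their common value when they agree. Examples are following the fluid forecast, following one sampled scenario, averaging the actions, and voting as in the Bayes selector of Vera and Banerjee (2021).

**Value aggregation.** The policy maximizes the mean, the minimum or a quantile of the objective in (1) over finitely many forecasts, or it minimizes the largest shortfall from their optima.

All of these policies respect unanimity, as does any policy that switches among them.

## 3. Known Distribution and the Sub-optimality of Re-solving

### 3.1 A Lower Bound for All Re-solving Rules

**Theorem 1.** There are absolute constants $C_1,C_2>0$ with the following property. For all $T\ge C_1$ and $m\ge C_1\ln T$, there is an OLP instance with known distributions, $q=2$, and all budgets in $[T/3,T]$, on which

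- (i) some policy has regret at most $1/8$;
- (ii) every policy that respects unanimity has regret at least $C_2T$.

The instance starts with a small imbalance among the budgets, and ignoring it costs at most $1/8$. The horizon contains $\Theta(T)$ rounds. Each round offers a cheaper way to remove the imbalance, provided that the decision maker correctly guesses a number revealed one period later. In every re-solved problem the guess is right, because the forecast supplies the number. After each miss, all forecasts therefore recommend paying for another attempt, and the policy keeps paying. Nearly orthogonal consumption vectors allow all the rounds to share $O(\log T)$ resources.

The proof uses unanimity only in periods whose request is deterministic. It therefore also covers policies that re-solve in each period just before observing the request.

### 3.2 The Role of Non-stationarity

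**Proposition 1.** If the distributions are known and identical, then some policy that respects unanimity has regret at most $3mq\sqrt T$.

The policy follows one sampled scenario, and its analysis is a familiar exchangeability argument (see Chen et al. 2023). Thus, at $m=\Theta(\log T)$, non-stationarity raises the regret of re-solving from $\tilde O(\sqrt T)$ to $\Omega(T)$. For unrestricted policies it remains $\tilde O(\sqrt T)$.

## 4. Non-stationary Environment with Prior Estimate: Value Averaging

We next ask whether Theorem 1 could hold with far fewer resources. Let $\bar V_t(c)=\mathbb E_{\omega\sim\hat{\mathcal P}}V_t^\omega(c)$ be the expected offline value of the remaining problem.

> **Algorithm 1 (Value Averaging).** In each period $t$, observe $\theta_t$. Choose $x_t$ to maximize $f(x;\theta_t)+\bar V_{t+1}(c_t-g(x;\theta_t))$ subject to $g(x;\theta_t)\le c_t$.

**Theorem 2.** Under Assumption 1, the regret of Algorithm 1 is at most
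$$C\,mq\,T^{1-\frac1{4m+2}}\ln^{3/2}(3mqT)+2(1+mq)W_T,$$
where $C$ is an absolute constant.

The loss in a period is at most the curvature of the current dual function over the spread of the scenario prices. The total curvature of all future dual functions over the same spread is only $\tilde O(\sqrt T)$. Repeated losses therefore require curvature in new parts of the price space, and in low dimension there are not many such parts.

**Corollary 1.** Fix $q\ge2$ and let the distributions be known. If $m=o(\log T/\log\log T)$, some policy that respects unanimity has worst-case regret $o(T)$. If $m\ge C_1\ln T$, no such policy does.

The exponent in Theorem 2 cannot be replaced by $1/2$.

**Theorem 3.** For all large $T$, there is an instance with known distributions, two resources and $q=2$ on which Algorithm 1 has regret $\Omega(T^{3/4})$.

In this instance, unsold capacity has an option value in hindsight that no online policy can realize. Algorithm 1 holds the capacity for that value while the fares fall.

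## 5. Fluid Re-solving: Turnover Based Non-stationarity

### 5.1 Failure under a Small Wasserstein Drift

Consider an OLP with one resource, unit-size requests and budget $\delta T$, where $\delta\in(0,1)$. Fix $\epsilon\in(0,1/3)$. With probability $\delta$, the fare in period $t$ is high and equals $1-\epsilon+\epsilon t/T$. Otherwise it is low and equals $2\epsilon-\epsilon t/T$. The distributions are known.

**Proposition 2.** On this instance, every action aggregation rule has expected reward at most $(\delta+2\epsilon)\delta T$, whereas $\mathbb ER_T^*\ge(1-\epsilon)(\delta T-\sqrt T)$.

These rules can therefore lose almost all the revenue. The Wasserstein non-stationarity budget of Jiang et al. (2020) is at most $\epsilon T$ here, and $\epsilon$ can be arbitrarily small. A different measure is needed to explain when re-solving works.

### 5.2 Algorithm and Regret Analysis

Let the distributions be known. Fix solving times $1=t_1<\dots<t_K\le T$ and put $t_{K+1}=T+1$.

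> **Algorithm 2 (Fluid Re-solving).** At time $t_k$, find an optimal solution for $V^{\mathcal P}_{t_k}(c_{t_k})$ that uses the same function $x^k(\theta)$ in all periods. For $t_k\le t<t_{k+1}$, take action $x^k(\theta_t)$ if the budget allows it, and action $0$ otherwise.

Such a solution exists by convexity: average any optimal solution over time with weights proportional to $\mathcal P_s(\theta)$. Define the *turnover* by
$$\Gamma=\sum_{k=1}^K\eta_k,\qquad \eta_k=\max_\theta\frac{\sum_{t_k\le t<t_{k+1}}\mathcal P_t(\theta)}{\sum_{t\ge t_k}\mathcal P_t(\theta)},$$
with $0/0=0$. Thus $\eta_k$ is the largest share of any type's remaining demand that arrives before the next solve.

**Theorem 4.** Under Assumption 1, for every schedule, the regret of Algorithm 2 is at most $7mq\sqrt{\Gamma T}$.

The turnover is easy to bound in three cases.

- We always have $\Gamma\le K$.
- If $\mathcal P_t\le\beta\,\mathcal P_s$ for all $t\le s$, then $\Gamma\le\beta(1+\ln T)$.
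- If every nonzero arrival probability is at least $p_0$, then $\Gamma\le|\Theta|(1+\ln(T/p_0))$. Types may appear and disappear freely.

Frequent re-solving is thus safe with a fixed menu of products, and unsafe when products keep expiring. The next theorem shows that the bound is tight.

**Theorem 5.** Let $K$ exceed an absolute constant, let $T=Kn$, and solve every $n$ periods. There is an OLP instance with one resource and $q=1$ on which Algorithm 2 has regret $\Omega(\sqrt{KT})$.

The proof also gives linear regret for policies that re-solve in every period and round the solution to $\{0,1\}$. This includes Algorithm 3 of Jiang et al. (2020) once their assumption on the support is dropped.

## 6. Extensions and Discussions

### 6.1 Re-solving with Soft Budgets

By Theorem 1, a policy that is always near-optimal must sometimes overrule every forecast. One way to do so is to allow overbooking in the re-solved problem at a quadratic cost. For $\lambda>0$, let
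$$U_t(c)=\max_{o\ge0}\Big\{V_t^{\hat{\mathcal P}}(c+o)-\frac{\|o\|_2^2}{2\lambda}\Big\}=\min_{p\in\Omega}\Big\{c^\top p+F_t^{\hat{\mathcal P}}(p)+\frac\lambda2\|p\|_2^2\Big\}.$$
This is standard dual smoothing (Nesterov 2005). Li and Zhang (2026) use a similar penalty to design a first-order policy.

> **Algorithm 3 (Soft Re-solving).** Set $\tilde c_1=c$. In period $t$, let $\tilde x_t$ maximize $f(x;\theta_t)+U_{t+1}(\tilde c_t-g(x;\theta_t))$ over $\mathcal X$, and set $\tilde c_{t+1}=\tilde c_t-g(\tilde x_t;\theta_t)$. Take action $\tilde x_t$ if the true budget allows it, and action $0$ otherwise.

**Theorem 6.** Suppose $F_t^{\hat{\mathcal P}}$ is $\kappa_t$-strongly convex on $\Omega$, where $\kappa_t=0$ is allowed. The regret of Algorithm 3 is at most
$$\frac{\lambda mq^2}2+\sum_{t=1}^T\frac m{8(\lambda+\kappa_{t+1})}+mq+2(1+mq)W_T.$$

With $\lambda=\sqrt T/(2q)$, this is $O(mq(\sqrt T+W_T))$ on every instance. If $\kappa_t$ is proportional to $T-t+1$, then $\lambda=1$ gives $O(\log T+W_T)$.

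### 6.2 What Remains Open

Corollary 1 leaves a factor $\log\log T$ in the critical number of resources. The exact exponent of value averaging for fixed $m$ is also open. The constants in Theorem 1 are very large and have not been optimized, whereas the examples in Sections 4 and 5 use only one or two resources.

# Appendix: Proofs of Lemmas, Propositions and Theorems

## A. Proofs of Section 2

We use the minimax theorem of Sion (1958): if $A$ is compact and convex, $B$ is convex, and $\phi$ is continuous, concave on $A$ and convex on $B$, then $\max_A\inf_B\phi=\inf_B\max_A\phi$. On $p\ge0$, each $h(\cdot;\theta)$ is convex, nonincreasing, $1$-Lipschitz in $\ell_1$, and takes values in $[0,1]$.

### A1. Proof of Lemma 1

The minimax theorem gives the formula with an infimum over all $p\ge0$. Let $p'=p\wedge q$ coordinatewise. It suffices to show $h(p';\theta)\le h(p;\theta)$. Let $x$ attain $h(p';\theta)$. If $g_i(x;\theta)>0$ for some $i$ with $p_i>q$, then Assumption 1(c) gives $h(p';\theta)\le0\le h(p;\theta)$. Otherwise $p^\top g=p'^\top g$ at $x$, and the inequality again holds. ∎

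### A2. Two Auxiliary Facts

The first fact is essentially from Jiang et al. (2020).

**Lemma 2.** Starting from budget $c$, suppose actions $\tilde x_t$ are proposed, and each is replaced by $0$ when it does not fit. Let $G_i=\sum_tg_i(\tilde x_t;\theta_t)$. The reward lost by the replacements is at most $q\sum_i\min\{G_i,(G_i-c_i+1)^+\}$.

*Proof.* If resource $i$ blocks period $t$, then $g_i>0$, so the lost reward is at most $qg_i$. Moreover, the proposed consumption of $i$ through period $t$ exceeds $c_i$. Before the first period with this property, the proposed consumption is at least $(c_i-1)^+$. ∎

For the second fact, define
$$\mathcal T_\theta U(c)=\max_{x\in\mathcal X}\{f(x;\theta)+U(c-g(x;\theta))\}.$$
If $U$ is $q$-Lipschitz in $\ell_1$, then $\mathcal T_\theta U(c)$ is $(1+mq)$-Lipschitz in $\theta$ for the metric $\rho$. The same holds for $h(p;\theta)$ with $p\in\Omega$. Coupling $\mathcal P_t$ with $\hat{\mathcal P}_t$ optimally in each period and using Lemma 1, we get
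$$\mathcal P_t\mathcal T_\theta U(c)\ge\hat{\mathcal P}_t\mathcal T_\theta U(c)-(1+mq)\mathcal W(\mathcal P_t,\hat{\mathcal P}_t),\qquad \mathbb ER_T^*\le\bar V_1(c)+(1+mq)W_T.\tag{2}$$

## B. Proofs of Section 3

### B1. Proof of Theorem 1

**Step 1: The instance.** Let $N=\lfloor T/20\rfloor$, $d=\lfloor m/2\rfloor$, $J=8N$ and $M=2^{13}$. Write $\langle u,v\rangle=u^\top v/d$.

Choose $2N$ vectors $w_1,z_1,\dots,w_N,z_N\in\{\pm1\}^d$, called *atoms*, whose pairwise inner products have absolute value at most $2^{-14}$. For random signs, Hoeffding's inequality shows that a given pair fails with probability at most $2\exp(-2^{-29}d)$. Hence the atoms exist when $C_1$ is large.

The first phase has $N$ rounds. Each of its requests is described by a *move* $u\in\mathbb R^d$ and a *cost* $\kappa$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{1/J,2/J,\dots,1\}$. Round $k$ consists of the following requests, in this order.

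| Request | Move $u$ | Cost $\kappa$ |
|---|---|---|
| Guess | $z_k$ | $1$ |
| Draw | $-w_k-\xi_kz_k$ | $2-\xi_k$ |
| Ticket, one for each $e\in\{\pm w_k,\pm z_k\}$ | $-e/128+w_{k+1}/2$ | $1$ |
| Cleanup, one for each $e\in\{\pm w_k,\pm z_k\}$ | $-e$ | $512$ |

The eight tickets and cleanups form the *settlement*, which is omitted in round $N$. Only the draws are random.

The resources are indexed by $(i,+)$ and $(i,-)$ for $i\le d$. If $m$ is odd, we duplicate one. Resource $(i,\pm)$ has budget $10N\mp w_{1,i}/8$. Per unit accepted, a request $(u,\kappa)$ consumes $1/2\pm u_i/8$ of resource $(i,\pm)$ and earns $1/2-\kappa/(8M)$.

The remaining periods, at least $10N$ of them, form the second phase. Each has a request with reward $1$ that consumes one unit of every resource.

Since $\|u\|_\infty\le2$, first-phase consumptions lie in $[1/4,3/4]$. So Assumption 1 holds with $q=2$, and no budget can run out in the first phase.

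**Step 2: An equivalent cost problem.** Define the *imbalance* $y=w_1+\sum_tx_tu_t$, where the sum is over the first-phase periods so far. The remaining amount of resource $(i,\pm)$ is $10N-\frac12\sum_tx_t\mp y_i/8$. The second phase can earn exactly the smallest of these amounts. The best total reward for given first-phase decisions is therefore
$$10N-\frac1{8M}\Big(\sum_t\kappa_tx_t+M\|y_{\rm end}\|_\infty\Big),\tag{3}$$
where $y_{\rm end}$ is the imbalance at the end of the first phase. The same formula holds in a re-solved problem, with future costs and moves replaced by their means under the forecast.

Rejecting the whole first phase earns $10N-1/8$, and no solution earns more than $10N$. This proves (i).

**Step 3: Settlements are unanimous.**

**Lemma 3.** Let $k<N$. Suppose the imbalance at the start of settlement $k$ is $y=aw_k+bz_k$ with $|a|,|b|\le1$. Put $y_{\pm w_k}=\pm a$ and $y_{\pm z_k}=\pm b$. Under every forecast, every optimal plan accepts
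$$\gamma_e=\min\{1,128\,y_e^+\}\ \text{ of ticket } e,\qquad (y_e-1/128)^+\ \text{ of cleanup } e.$$
The imbalance then becomes $s\,w_{k+1}$, where $s=\frac12\sum_e\gamma_e\le1$.

*Proof.* The last statement is direct, since at most two of the numbers $y_e$ are positive.

We construct a dual vector $\pi$. For $e\in\{\pm w_k,\pm z_k\}$ with $y_e\ge0$, prescribe
$$\langle\pi,e\rangle=\begin{cases}0,&y_e=0,\\ 256,&0<y_e\le1/128,\\ 512,&y_e>1/128.\end{cases}$$
Also prescribe $\langle\pi,w_{k+1}\rangle=2$ and $\langle\pi,z_{k+1}\rangle=-1$.

The Gram matrix of these four atoms has unit diagonal, and the absolute off-diagonal entries in each row sum to less than $1/2$. So the four atoms are linearly independent, and $\pi$ can be taken as a combination of them with coefficients at most $1024$ in absolute value. Consequently,
$$|\langle\pi,e\rangle|\le\tfrac14\ \text{ for every other atom } e,\qquad \langle\pi,v\rangle\le\tfrac M2\|v\|_\infty\ \text{ for all } v.$$

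Call $\kappa+\langle\pi,u\rangle$ the *reduced cost* of a request. For any plan, the remaining cost in (3) equals
$$\langle\pi,y\rangle+\sum_t\mathbb E_Q\big[(\kappa_t+\langle\pi,u_t\rangle)x_t\big]+\big(M\|y_{\rm end}\|_\infty-\langle\pi,y_{\rm end}\rangle\big).\tag{4}$$
The last term is positive unless $y_{\rm end}=0$. The reduced costs are as follows.

- In settlement $k$, ticket $e$ has reduced cost $2-\langle\pi,e\rangle/128$, and cleanup $e$ has $512-\langle\pi,e\rangle$.
- The guess and every possible draw of round $k+1$ have reduced cost $0$.
- All other reduced costs are positive. They are at least $3/4$ for guesses, $1/2$ for draws, $1-2/128-1/8$ for tickets, and $510$ for cleanups.

Consider the plan that makes the stated decisions, accepts $s\,\mathbb E_Q\xi_{k+1}$ of the next guess and $s$ of the next draw, and rejects the rest of the first phase. It has $y_{\rm end}=0$. It fully accepts every request of negative reduced cost and rejects every request of positive reduced cost. So it minimizes each term of (4), and every optimal plan must have these three properties.

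An optimal plan therefore uses only moves in the span of the four atoms. By linear independence, $y_{\rm end}=0$ forces settlement $k$ to cancel the coefficients $a$ and $b$ exactly. There are three cases.

- If $y_e\le0$, both requests for $e$ have positive reduced cost and are rejected.
- If $0<y_e\le1/128$, the cleanup is rejected, so $\gamma_e=128y_e$.
- If $y_e>1/128$, the ticket is fully accepted, so the cleanup is accepted in amount $y_e-1/128$. ∎

An optimal continuation of an optimal plan is again an optimal plan. Hence the eight decisions in Lemma 3 are unanimous one after another, and any policy that respects unanimity makes them.

**Step 4: The imbalance persists.** Fix such a policy. We claim that round $k$ starts with imbalance $s_kw_k$, where $s_k\in[0,1]$ and $s_1=1$. Suppose this holds for round $k$, and the policy accepts $\alpha$ of the guess and $\beta$ of the draw. The imbalance becomes
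$$(s_k-\beta)w_k+(\alpha-\beta\xi_k)z_k.$$
Lemma 3 applies and proves the claim for round $k+1$. Since $|s_k-\beta|+|\alpha-\beta\xi_k|\ge|\alpha-s_k\xi_k|$, it also gives
$$s_{k+1}\ge\tfrac12\min\{1,\,128\,|\alpha-s_k\xi_k|\}.\tag{5}$$

When $s_k>0$, call round $k$ a *hit* if $|\xi_k-\alpha/s_k|<1/J$. Let $E_k$ be the event that there is no hit before round $k$. By (5), $s_k>0$ on $E_k$.

The value $\alpha$ is chosen before $\xi_k$ is seen. Given the past and $\alpha$, a hit therefore has probability at most $2/J$, and
$$\mathbb E\big[|\xi_k-\alpha/s_k|^{-1/2};\ \text{no hit}\big]\le\frac2J\sum_{j=1}^J(j/J)^{-1/2}\le4.$$
By (5), $s_{k+1}^{-1/2}\le\sqrt2+\frac18s_k^{-1/2}|\xi_k-\alpha/s_k|^{-1/2}$. Thus $\psi_k=\mathbb E[s_k^{-1/2};E_k]$ satisfies $\psi_1=1$ and $\psi_{k+1}\le\sqrt2+\psi_k/2$. It follows that $\psi_k\le3$ for all $k$.

Markov's inequality gives $\mathbb P(E_k,\ s_k<1/144)\le1/4$. Also $\mathbb P(E_k^c)\le2N/J=1/4$. Hence $\mathbb Es_k\ge1/288$.

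The tickets accepted in round $k$ cost $2s_{k+1}$, so the policy's expected cost in (3) is at least $(N-1)/144$. The offline optimum has cost at most $2$, obtained by accepting $\xi_1$ of the first guess and all of the first draw. The regret is therefore at least
$$\frac1{8M}\Big(\frac{N-1}{144}-2\Big),$$
which proves (ii). ∎

### B2. Proof of Proposition 1

Let $s=T-t+1$. The policy samples a scenario, solves the offline problem on the current request and the $s-1$ sampled ones, and follows the solution. Choose a solution that treats equal types equally and depends only on their multiset and on $c_t$. By exchangeability, the conditional mean reward is $\bar V_t(c_t)/s$, and the conditional mean consumption $\bar g_t$ is at most $c_t/s$.

By induction, $c_t/s\ge c/T-Z_t$, where
$$Z_t=\sum_{r<t}\frac{g(x_r;\theta_r)-\bar g_r}{T-r}.$$
This is a martingale, and each coordinate has variance at most $\frac14\sum_{j\ge s}j^{-2}\le1/(2s)$.

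Inserting the fluid solution in Lemma 1 gives $\bar V_t(c_t)\ge V_t^{\mathcal P}(c_t)-mq\sqrt s/2$. Moreover, $V_t^{\mathcal P}(c_t)=s\,v(c_t/s)$ for a fixed nondecreasing $q$-Lipschitz function $v$. The expected reward in period $t$ is therefore at least $v(c/T)-\frac32mq/\sqrt s$. Summing over $t$ proves the claim. ∎

## C. Proofs of Section 4

### C1. Proof of Theorem 2

**Step 1: Reduction to one-period gaps.** We first show that the constraint in Algorithm 1 can be dropped without changing the maximum. Since $h$ is nonincreasing, Lemma 1 gives $\bar V_{t+1}(c)=\bar V_{t+1}(c^+)-q\|c^-\|_1$.

Suppose $x$ violates the budget $c\ge0$. Let $\alpha<1$ be the smallest ratio $c_i/g_i(x)$ over coordinates with $g_i(x)>0$, attained at $i$. By Assumption 1,
$$c-g(\alpha x)\ge(c-g(x))^+,\qquad f(\alpha x)\ge\alpha f(x)\ge f(x)-q\big(g_i(x)-c_i\big).$$
So the feasible action $\alpha x$ is at least as good as $x$. It follows that
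$$f(x_t;\theta_t)=\mathcal T_{\theta_t}\bar V_{t+1}(c_t)-\bar V_{t+1}(c_{t+1}).$$

Let $\omega$ be a random scenario for the periods after $t$, and define
$$\delta_t(c,\theta)=\mathbb E_\omega V_t^{(\theta,\omega)}(c)-\mathcal T_\theta\bar V_{t+1}(c).$$
Then $\hat{\mathcal P}_t\mathcal T_\theta\bar V_{t+1}(c)=\bar V_t(c)-\hat{\mathcal P}_t\delta_t(c,\cdot)$. Summing over $t$ and using (2), the regret is at most
$$\sum_{t=1}^T\sup_{c\ge0}\hat{\mathcal P}_t\delta_t(c,\cdot)+2(1+mq)W_T.\tag{6}$$

**Step 2: Jensen gaps.** Fix $t$, $c$ and $\theta$. Write $F^\omega=F^\omega_{t+1}$ and $F=\mathbb E F^\omega$. By the minimax theorem,
$$\mathcal T_\theta\bar V_{t+1}(c)=\min_{(p^\omega)}\big\{h(\bar p;\theta)+c^\top\bar p+\mathbb EF^\omega(p^\omega)\big\},\qquad \bar p=\mathbb Ep^\omega,$$
where each $p^\omega$ ranges over $\Omega$. Fix a minimizer. For a convex function $u$, put $\mathcal J(u)=\mathbb Eu(p^\omega)-u(\bar p)$.

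Using $p^\omega$ in Lemma 1 to bound $V_t^{(\theta,\omega)}(c)$ gives
$$\delta_t(c,\theta)\le\mathcal J(h(\cdot;\theta)).\tag{7}$$
Comparing the minimizer with the constant choice $\bar p$ gives $\mathbb EF^\omega(p^\omega)\le F(\bar p)$. Hence
$$\mathcal J(F)\le\mathbb E\max_{p\in\Omega}\big(F(p)-F^\omega(p)\big)\le\Delta:=2+\sqrt{mT\ln(3mqT)}.\tag{8}$$
For the last inequality, take a grid of at most $(3mqT)^m$ points that approximates $\Omega$ within $1/T$ in $\ell_1$. Restricting to the grid costs at most $2$. At each grid point, $F-F^\omega$ is a sum of at most $T$ independent centered variables of range $1$, so Hoeffding's maximal inequality applies.

**Step 3: A nonnegative expansion of $\mathcal J$.** For a convex function $u$ and $a,b\in\Omega$, let
$$D(u;a,b)=\tfrac12u(a)+\tfrac12u(b)-u\big(\tfrac{a+b}2\big)\ge0.$$
Let $X_j$ and $X_j'$ be independent averages of $2^j$ independent copies of $p^\omega$. Telescoping gives
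$$\mathcal J(u)=\sum_{j=0}^{L-1}\mathbb ED(u;X_j,X_j')+\big(\mathbb Eu(X_L)-u(\bar p)\big).$$
Fix an integer $n\ge1$, and set $\epsilon=mq/n$ and $L=\lceil2\log_2n\rceil$. For $u=h(\cdot;\theta')$, the last term lies between $0$ and $\mathbb E\|X_L-\bar p\|_1\le mq2^{-L/2}\le\epsilon$.

Partition $\Omega$ into $n^m$ equal cubes, each of $\ell_1$-diameter $\epsilon$. For each of the $n^{2m}$ ordered pairs $\tau$ of cubes, define
$$\phi_\tau(\theta')=\inf_{(a,b)\in\tau}D(h(\cdot;\theta');a,b)\in[0,1],\qquad \nu_\tau=\sum_{j<L}\mathbb P\big((X_j,X_j')\in\tau\big).$$
The quantity $D$ varies by at most $2\epsilon$ on $\tau$, and $\sum_\tau\nu_\tau=L$. Therefore, for every type $\theta'$,
$$\sum_\tau\nu_\tau\phi_\tau(\theta')\le\mathcal J(h(\cdot;\theta'))\le\sum_\tau\nu_\tau\phi_\tau(\theta')+(2L+1)\epsilon.\tag{9}$$
The functions $\phi_\tau$ do not depend on $t$, $c$ or $\theta$.

**Step 4: Summation.** Let $a_{s,\tau}=\hat{\mathcal P}_s\phi_\tau$ and $A_{t,\tau}=\sum_{s>t}a_{s,\tau}$. The left inequality of (9), together with (8), gives $\sum_\tau\nu_\tau A_{t,\tau}\le\Delta$. Hence $\nu_\tau\le(\Delta+L)/(1+A_{t,\tau})$, and this bound does not involve $c$ or $\theta$.

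By (7) and the right inequality of (9),
$$\hat{\mathcal P}_t\delta_t(c,\cdot)\le(2L+1)\epsilon+(\Delta+L)\sum_\tau\frac{a_{t,\tau}}{1+A_{t,\tau}}.$$
Since $z\le\log_2(1+z)$ on $[0,1]$, the sum over $t$ of each fraction telescopes to at most $\log_2(1+T)$. The sum in (6) is therefore at most
$$(2L+1)\frac{mqT}n+n^{2m}(\Delta+L)\log_2(1+T).$$
Taking $n=\lfloor T^{1/(4m+2)}\rfloor$ completes the proof. ∎

### C2. Proof of Theorem 3

Let $N=\lfloor T/2\rfloor$, $\ell=\lfloor N^{3/4}/3\rfloor$ and $\epsilon=\sqrt N/(2\ell)$. The action set is $\{(a,b):0\le b\le a\le1\}$, and the two budgets are $(N+\ell)/2$ and $\ell$.

In period $t\le N$, the request is deterministic, with
$$f=r_ta+\frac{\epsilon b}2,\qquad g_1=\frac a2+\epsilon b,\qquad g_2=a,\qquad r_t=\frac78-\frac t{8N}.$$
We call $b$ the add-on. In each of the next $N$ periods, with probability $1/2$ we have $f=g_1=a$ and $g_2=0$; otherwise the request is empty. Any further period is empty. Assumption 1 holds with $q=2$ for large $N$. Let $X\sim\mathrm{Bin}(N,1/2)$ be the late demand.

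Suppose at least $\ell$ early periods remain and the budgets are $(s+v/2,\ v)$, with $s\ge0$ and $v\le\ell$. A unit of $a$ earns at least $3/4$ and displaces reward at most $1/2$. So the offline optimum sells all $v$ units, at the highest remaining fares. It gives the other $s$ units of resource 1 to late demand first and then to add-ons. Its value is the revenue from those fares plus
$$\min\{X,s\}+\tfrac12\min\{\epsilon v,(s-X)^+\}.\tag{10}$$

Let $t\le N-\ell$, and suppose nothing has been sold, so that $s=N/2$ and $v=\ell$. Action $(a,b)$ changes these to $N/2-\epsilon b$ and $\ell-a$. By (10), its advantage over action $0$ in Algorithm 1 is at most
$$a(r_t-r_{t+\ell})+\epsilon b\Big(\frac12-\mathbb P(X\ge N/2)\Big)-\frac{\epsilon a}2\,\mathbb P\Big(\frac N2-X\ge\frac{\sqrt N}2\Big).$$
The middle term is nonpositive. By the central limit theorem, the last probability exceeds $1/8$ for large $N$. The advantage is therefore at most $a\big(\frac\ell{8N}-\frac\epsilon{16}\big)$. This is negative for $a>0$, because $\ell^2<N^{3/2}/4$.

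So Algorithm 1 rejects the first $N-\ell$ requests. The term (10) is the same for the offline problems starting in period $1$ and in period $N-\ell+1$. The regret is therefore at least
$$\sum_{t\le\ell}r_t-\sum_{N-\ell<t\le N}r_t=\frac{\ell(N-\ell)}{8N}=\Omega(T^{3/4}).\qquad∎$$

## D. Proofs of Section 5

### D1. Proof of Proposition 2

The current fare, whether high or low, is positive, below every future high fare, and above every future low fare. If a forecast has total future high demand $H$, the unique solution of (1) is therefore $\min\{1,(c_t-H)^+\}$. This does not depend on the current fare.

Under action aggregation, $x_t$ is thus independent of the current fare, whose mean is at most $\delta+2\epsilon$. Since $\sum_tx_t\le\delta T$, the first bound follows. The second follows by accepting only high fares. ∎

### D2. Proof of Theorem 4

Let epoch $k$ consist of the $n_k$ periods $t_k\le t<t_{k+1}$, and let $R^k$ be the reward collected before it. Define
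$$S_k(p)=R^k+c_{t_k}^\top p+F^{\mathcal P}_{t_k}(p),\qquad \mu_k=\min_{p\in\Omega}S_k(p)=R^k+V^{\mathcal P}_{t_k}(c_{t_k}).$$

**Step 1: One epoch.** Put
$$\ell_k(p;\theta)=h(p;\theta)-f(x^k(\theta);\theta)+p^\top g(x^k(\theta);\theta)\ge0.$$
Since $x^k$ is feasible and optimal, $\sum_{t\ge t_k}\mathcal P_t\ell_k(p;\cdot)\le S_k(p)-\mu_k$. By the definition of $\eta_k$, the part of this sum that lies in epoch $k$ is at most $\eta_k(S_k(p)-\mu_k)$.

Let $\chi_k$ and $\zeta_k$ be the total proposed reward and consumption in epoch $k$, each minus its conditional mean. Let $B_k$ be the reward lost to blocked actions. For all $p\in\Omega$,
$$S_{k+1}(p)\ge S_k(p)-\sum_{t_k\le t<t_{k+1}}\mathcal P_t\ell_k(p;\cdot)+\chi_k-p^\top\zeta_k-B_k,$$
and hence
$$S_{k+1}(p)\ge(1-\eta_k)S_k(p)+\eta_k\mu_k+\chi_k-p^\top\zeta_k-B_k.\tag{11}$$

**Step 2: A potential.** Define
$$Y_1=0,\qquad Y_{k+1}=(1-\eta_k)Y_k+\zeta_k,\qquad \Phi_k=\min_{p\in\Omega}\{S_k(p)+p^\top Y_k\}.$$
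Then $\mu_k\ge\Phi_k-q\|Y_k\|_1$, so (11) gives
$$\Phi_{k+1}\ge\Phi_k-q\eta_k\|Y_k\|_1+\chi_k-B_k.$$
Also $\Phi_1=V_1^{\mathcal P}(c)$ and $\Phi_{K+1}\le S_{K+1}(0)=R_T$. The regret is therefore at most
$$q\sum_k\eta_k\mathbb E\|Y_k\|_1+\sum_k\mathbb EB_k.$$

Each coordinate of $Y_k$ has second moment at most $\sigma_k^2$, where $\sigma_1=0$ and $\sigma_{k+1}^2=(1-\eta_k)\sigma_k^2+n_k$. Summing this recursion gives $\sum_k\eta_k\sigma_k^2\le T$. By Cauchy–Schwarz, the first sum is at most $mq\sqrt{\Gamma T}$.

**Step 3: Blocked actions.** Fix a resource. Let $b$ be its budget at time $t_k$, and let $G$ be its proposed consumption in epoch $k$. Conditionally on the past, $\operatorname{Var}G\le\mathbb EG\le\eta_kb$. We bound the quantity in Lemma 2 in three cases.

- If $\eta_k\ge1/4$, then $\mathbb E(G-b+1)^+\le\sqrt{n_k}/2+1\le6\eta_k\sqrt{n_k}$.
- If $b\le2$, then $\mathbb EG\le2\eta_k$.
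- Otherwise $b-1\ge\mathbb EG+b/4$. Since $(z-b/4)^+\le z^2/b$, we get $\mathbb E(G-b+1)^+\le\eta_k$.

Thus $\sum_k\mathbb EB_k\le6mq\sum_k\eta_k\sqrt{n_k}\le6mq\sqrt{\Gamma T}$. ∎

### D3. Proof of Theorem 5

Let $N=\lfloor K/3\rfloor$, and let the budget be $3Nn/2$. All requests have unit size. There are $N$ cycles of three epochs, and any remaining periods are empty. Cycle $j$ has the following epochs.

1. In each period, a request with fare $1$ arrives with probability $1/2$.
2. In each period, a request arrives with the high fare $2/3+j/(6N)$.
3. In each period, a request arrives with the low fare $1/3-j/(6N)$.

Let $n/2+d_j$ be the number of arrivals in the first epoch of cycle $j$.

We claim that each cycle starts with a budget equal to the expected remaining demand at fare $1$ and at the high fares. This holds for the first cycle. If it holds for cycle $j$, the policy accepts every request in the first epoch. It then rejects exactly $d_j^+$ high requests, because the current high fare is the lowest remaining high fare. Finally, it accepts exactly $d_j^-$ low requests, because the current low fare is the highest remaining low fare. This restores the claim.

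The two fares differ by at least $1/3$, and $d_j$ is symmetric. Hence
$$\mathbb ER_T\le V_1^{\mathcal P}(c)-\frac N3\,\mathbb Ed_1^+.$$
By Hölder's inequality, $\mathbb E|d_1|\ge(\mathbb Ed_1^2)^{3/2}/(\mathbb Ed_1^4)^{1/2}$, so $\mathbb Ed_1^+\ge\sqrt n/7$.

Offline, one can accept all requests at fare $1$ and at the high fares, except for $(\sum_jd_j)^+$ of them. Thus $\mathbb ER_T^*\ge V_1^{\mathcal P}(c)-\sqrt{Nn}/4$. The regret is at least
$$\frac{N\sqrt n}{21}-\frac{\sqrt{Nn}}4=\Omega(\sqrt{KT}).$$

If $n$ is even, all the quantities to be sold are integers. A policy that re-solves in every period and rounds fractional recommendations in either direction then sells the same total in each epoch. Taking $n=2$ shows that it has linear regret. ∎
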